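# The cost of component selection in spatial additive models

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how many candidate covariates a sparse additive model can accommodate when its $n$ errors have an arbitrary spatial covariance matrix $\Sigma$. For a fixed number of non-vanishing components of smoothness $\tau$, Nandy, Lim and Maiti proved selection consistency when the number $J$ of candidates satisfies $\log J=o(n^{(2\tau-1)/(2\tau+1)})$. We show that the limit for $\log J$ is, up to constants, $\log\det\{I+(\Sigma+n^{-1}I)^{-1}\}$. This is at least of order $n$, and it is of order $n\log n$ for Matérn errors on a fixed domain. For vanishing signals and for estimation in very high dimension, the limit is a sum of capped leverages, up to a factor $\log n$, and the eigenvalues of $\Sigma$ do not determine it. In moderate dimension, a spatially weighted group lasso is minimax for every $\Sigma$, with a growing number of components. Dependence can reduce the usual selection cost $\log(J)/n$ to its square.

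*Keywords*: Additive models; Group lasso; High dimension; Leverage; Minimax rate; Spatial dependence; Variable selection

## 1. Introduction

Spatial studies often record many covariates, of which only a few affect the response, possibly non-linearly. A sparse additive model with spatially dependent errors suits such data. It is then natural to ask how the dependence changes the difficulty of finding the relevant covariates.

Nandy *et al.* (2017) extended the adaptive group lasso of Huang *et al.* (2010) to this model. They considered well-separated sites, stationary Gaussian errors with an integrable covariance function, and a fixed number $q$ of components with norms bounded away from zero. With $\tau>1$ and $m_n\asymp n^{1/(2\tau+1)}$, their theorems 1–4 give the group lasso error bound
$$n^{-(2\tau-1)/(2\tau+1)}\log(Jm_n)\tag{1}$$
and selection consistency under conditions that require this bound to vanish.

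Much more is known for independent errors. The minimax squared error is of order $q\{n^{-2\tau/(2\tau+1)}+\log(J/q)/n\}$ under suitable design conditions (Raskutti *et al.*, 2012). Related upper bounds are due to Meier *et al.* (2009), Koltchinskii and Yuan (2010) and Tan and Zhang (2019). Comminges and Dalalyan (2012) and Butucea and Stepanova (2017) obtained sharp conditions for non-parametric selection. Wainwright (2009) and Scarlett and Cevher (2017) treated support recovery as a channel coding problem, a view that we also take.

For dependent errors and a random design of fixed dimension, Yang (2001) showed that long memory need not slow estimation; see also Kulik and Raimondo (2009) and Caron Parte *et al.* (2026). Correlation is known to help in sparse sequence models (Hall and Jin, 2010; Kotekal and Gao, 2023). Datta and Stein (2025) used local differencing to estimate a spatial regression slope. DeVore *et al.* (2025) found minimax rates for independent errors with vanishing variance. These results do not describe how the number of additive components to be searched interacts with a general $\Sigma$.

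We give upper and lower bounds for this interaction, for each individual $\Sigma$. They improve on bound (1) and can also improve on the optimal rate for independent errors. For instance, a triangular covariance function on the integers, which Nandy *et al.* (2017) allow, has the minimax rate
$$n^{-2\tau/(\tau+1)}+\{\log(J)/n\}^2 .$$

Section 2 defines the estimators and Section 3 states the main results. Section 4 evaluates the rates for particular covariance models, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Methods for selecting components

At sites $\mathbf s_1,\dots,\mathbf s_n\in\mathbb R^d$ we observe covariates $X_{ij}=X_j(\mathbf s_i)\in[0,1]$ and responses
$$Y_i=\mu+\sum_{j=1}^J f_j(X_{ij})+\epsilon_i .\tag{2}$$
Fix $\tau\ge1$ and $L>0$, and put $k_\tau=\lceil\tau\rceil-1$. Let $\mathcal F$ consist of the functions $u$ on $[0,1]$ with $\int u=0$ whose derivatives of orders $0,\dots,k_\tau$ are bounded by $L$, the last being $(\tau-k_\tau)$-Hölder with constant $L$. Centring with respect to another measure only moves constants between $f_j$ and $\mu$. Write $A_*=\{j:f_j\ne0\}$, $\alpha=2\tau/(2\tau+1)$ and $\ell=\log(eJ/q)$.

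For a vector $g=(g_1,\dots,g_J)$ of bounded functions with zero integral, put
$$g(X)=\Big(\sum_j g_j(X_{ij})\Big)_{i\le n},\qquad \|g\|^2=\sum_j\|g_j\|_2^2,\qquad \psi(g)^2=\sum_j\|g_j\|_\infty^2 .$$
We call $g$ $q$-sparse if at most $q$ of its components are non-zero. For $z\in\mathbb R^n$, $|z|$ is the Euclidean norm and $|z|_\Gamma^2=z'\Gamma z$. Profiling out the intercept replaces a positive definite weight matrix $\Gamma$ by
$$\Gamma^\circ=\Gamma-\Gamma\mathbf 1\mathbf 1'\Gamma/(\mathbf 1'\Gamma\mathbf 1).$$

Our first method is a weighted search over a finite net, a standard device in minimax theory. For $\delta\le1$, the class $\mathcal F$ contains a supremum norm $\delta$-net, including 0, of log-cardinality at most $C\delta^{-1/\tau}$ (Kolmogorov and Tikhomirov, 1959). Let $\mathcal G_\delta$ be the set of $q$-sparse vectors with components in this net, so that $\log|\mathcal G_\delta|\le q\log J+Cq\delta^{-1/\tau}$. We compare its elements through
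$$\mathrm{RSS}(g)=|Y-g(X)|^2_{\Gamma^\circ}.\tag{3}$$

Our second method is convex. Sufficiently regular wavelets on the interval (Cohen *et al.*, 1993) give an orthonormal basis $\{B_{lk}\}_{l\ge0}$ of the functions with zero integral. Level $l$ has at most $C2^l$ elements, and $\sum_k|B_{lk}|\le C2^{l/2}$. Moreover, for some $L_1=C_\tau L$,
$$[u]_\tau:=\sup_{l,k}2^{l(\tau+1/2)}|\langle u,B_{lk}\rangle|\le L_1\qquad(u\in\mathcal F).$$
For $m$ a power of 2, let $\mathcal V_m$ be spanned by the levels with $2^l\le m$, and put $\mathrm{pen}(u)=\|u\|_2+m^{-\tau}[u]_\tau$. Take a spatial weight matrix $W$ with $0\preceq W\preceq I$ and $W\mathbf 1=0$, and write $n_W=\mathrm{tr}(W)$. Define $\hat f$ as a minimizer of
$$\frac{|Y-g(X)|_W^2}{2n_W}+\lambda\sum_j\mathrm{pen}(g_j)\quad\text{over }g_j\in\mathcal V_m,\ [g_j]_\tau\le L_1 .\tag{4}$$
This combines the weighted loss of Nandy *et al.* (2017) with a sparsity–smoothness penalty of the type used by Meier *et al.* (2009), Koltchinskii and Yuan (2010) and Raskutti *et al.* (2012).

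## 3. Main theoretical results

Fix $K\ge1$. The positive constants $c$, $C$ and $A$ depend only on $\tau$, $L$, $K$ and any quantities declared to be fixed. They never depend otherwise on $\Sigma$ or the sites. We take $n$ sufficiently large throughout.

*Assumption 1.*

(a) Every $f_j$ belongs to $\mathcal F$, and $|A_*|\le q\le J$.

(b) The error vector is independent of the covariates and has law $\mathcal N(0,\Sigma)$, with $\mathrm{tr}(\Sigma)\le Kn$ and eigenvalues $0<\sigma_1^2\le\dots\le\sigma_n^2$.

*Assumption 2.* For every set $T$ of at most $2q$ covariates and every $i$, the conditional density of $(X_{ij})_{j\in T}$ given $(X_{kj})_{k<i,\,j\in T}$ lies between $1/K$ and $K$.

Assumption 1 involves no stationarity, mixing or separation of sites. Assumption 2 lets the covariates depend on each other and across space. Some non-degeneracy of this kind is necessary, since identical covariates cannot be distinguished.

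Define
$$\mathcal C(\Sigma)=\log\det\{I+(\Sigma+n^{-1}I)^{-1}\}.$$

**Theorem 1.** Suppose that assumptions 1 and 2 hold, and fix $q$ and $k_f>0$. Consider the models with $\|f_j\|_2\ge k_f$ for all $j\in A_*$.

(a) Take $\delta=n^{-1/2}$, $\Gamma=(\Sigma+\delta I)^{-1}$ and $H=\log|\mathcal G_\delta|+q^2n^{1/2}$. Let $\hat A$ be the support of a sparsest $g\in\mathcal G_\delta$ with $\mathrm{RSS}(g)\le\min_{\mathcal G_\delta}\mathrm{RSS}+18H$. If $\log J\le c\,\mathcal C(\Sigma)$, then $\mathbb P(\hat A=A_*)\to1$ uniformly over these models.

(b) Let $k_f/L$ be below a constant depending on $\tau$. If $\log J\ge C\,\mathcal C(\Sigma)$, then every selection rule errs with probability at least $1/2$ in one of these models.

By Jensen's inequality, $cn\le\mathcal C(\Sigma)\le n\log(1+n)$. Theorem 1 therefore enlarges the range of $\log J$ in Nandy *et al.* (2017) by a factor of at least $n^{2/(2\tau+1)}$, and its range cannot be enlarged in order for any $\Sigma$.

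We next consider estimation and vanishing signals.

*Assumption 3.* The vectors $(X_{ij})_{j\le J}$, $i\le n$, are independent and identically distributed, with marginal densities at most $K$. Moreover, $G=\sum_jg_j(X_{1j})$ satisfies

(a) $\mathrm{var}(G)\le K\|g\|^2$ and $\mathbb E\exp(G-\mathbb EG)\le\exp\{K\psi(g)^2\}$ for $q$-sparse $g$, and

(b) $\mathrm{var}(G)\ge\|g\|^2/K$ whenever $\sum_j\|g_j\|_2\le6q^{1/2}\|g\|$.

For fixed $q$, part (a) is automatic after enlarging $K$. Part (b) is a population restricted eigenvalue condition. Both hold for every $q$ if the covariates are independent with densities between $1/K$ and $K$.

Let $\mathcal R=\inf_{\tilde f}\sup_{\mu,f}\mathbb E\|\tilde f-f\|^2$ be the minimax risk under assumption 1, for the given $\Sigma$ and covariate law. Put $N(t)=\mathrm{tr}\{t(\Sigma+tI)^{-1}\}$, and let $m_*>0$ be the unique solution of
$$N(qm_*^{-2\tau})=qm_* .\tag{5}$$
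Since $N(t)\ge nt/(K+t)$, we have $m_*\ge c\min(n^{1/(2\tau+1)},n/q)$.

For a diagonal matrix $D\succeq0$, the leverage of site $i$ is $l_i(D)=D_{ii}\{(\Sigma+D)^{-1}\}_{ii}$. Define
$$\Psi(w)=\max\Big\{\sum_i l_i(D):\ 0\le D_{ii}\le w^{2\tau+1}\text{ and }l_i(D)\le w\text{ for all }i\Big\}.\tag{6}$$
A smooth bump of width $w$ has squared norm of order $w^{2\tau+1}$ and affects a given site with probability of order $w$. This explains the two constraints.

**Theorem 2.** Suppose that assumptions 1 and 3 hold with $q$ fixed. Let $1/n\le w\le1$ and $r^2=w^{2\tau+1}$.

(a) If $\Psi(w)\ge C(\log J+m_*)$, then $\mathcal R\le Cr^2$. If also $\|f_j\|_2\ge2r$ on $A_*$, a thresholded minimizer of criterion (3) selects exactly $A_*$ with probability at least $1-Ce^{-m_*}$.

(b) If
$$\log J\ge C\big[1+\min\{\Psi(w)\log n,\ \log\det(I+r^2\Sigma^{-1})\}\big],$$
then $\mathcal R\ge cr^2$. Moreover, every selection rule errs with probability at least $1/2$ in some model with $\|f_j\|_2\ge cr$ on $A_*$.

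Thus, in the range $\log J\ge m_*$, the critical value of $\log J$ for accuracy of order $r^2$ lies between $c\Psi(w)$ and $C\Psi(w)\log n$. For selection, both ends occur. At fixed $w$ we have $\Psi(w)\le n$, whereas theorem 1 gives the limit $n$ for white noise and $n\log n$ for the fixed domain model of Section 4.

The next theorem covers the convex estimator, with growing $q$ and any weight matrix.

**Theorem 3.** Suppose that assumption 1, part (a), and assumption 3 hold, and let $\epsilon$ be any random vector independent of the covariates. For $x\ge1$ put
$$p_m=m+\min\{q,\log(em)\}\,m^{\alpha}(\ell+x/q).$$
Let $n_W\ge Aqp_m$ and $\lambda\ge m^{-\tau}$. Outside an event of probability at most $Ce^{-x}$,
$$\|\hat f-f\|^2\le Cq\lambda^2\tag{7}$$
whenever

(a) $\lambda\ge Ap_m^{1/2}|W\epsilon|/n_W$, or

(b) $\epsilon\sim\mathcal N(0,\Sigma)$, $W\preceq t\Sigma^{-1}$ and $\lambda^2\ge At(m+\ell+x/q)/n_W$.

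Under bound (7), keeping the components with $\|\hat f_j\|_2^2>Cq\lambda^2$ recovers $A_*$ if $\|f_j\|_2^2>4Cq\lambda^2$ on $A_*$.

For comparison with bound (1), let $q$ be fixed, $\|\Sigma\|$ bounded, $n_W\asymp n$ and $\log J=o(n)$. Taking $m^{-2\tau}\asymp\lambda^2\asymp n^{-\alpha}+\log(J)/n$ in part (b) gives the rate for independent errors, without knowledge of $\Sigma$. A weight that is matched to $\Sigma$ can do better.

**Theorem 4.** Suppose that assumptions 1 and 3 hold and $m_*\ge1$.

(a) For every $J\ge q$, $\mathcal R\ge cqm_*^{-2\tau}$.

(b) If $\min\{q,\log(em_*)\}\,\ell\le Km_*^{1/(2\tau+1)}$, then $\mathcal R\le Cqm_*^{-2\tau}$. This rate is attained by estimator (4), projected on the ball $\|g\|^2\le qL^2$.

## 4. Examples

**Corollary 1.** Suppose that assumptions 1 and 3 hold, $q$ is fixed and $2\le J\le e^n$.

(a) Let $\sigma_1^2\ge v/K$ and $\sigma^2_{\lceil n/2\rceil}\le Kv$ for some $v\le1$. With $\rho=(v/n)^\alpha+n^{-2\tau}+v\log(J)/n$,
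$$c\Big\{\rho+\Big(\frac{\log J}{n\log n}\Big)^{2\tau+1}\Big\}\le\mathcal R\le C\Big\{\rho+\Big(\frac{\log J}{n}\Big)^{2\tau+1}\Big\}.$$

(b) For the sites $1,\dots,n$ and the covariance function $(1-|h|/2)_+$,
$$\mathcal R\asymp n^{-2\tau/(\tau+1)}+\{\log(J)/n\}^2 .$$

(c) Let $\log J\sim n^{3/4}/\log n$. There are two covariance matrices with the same eigenvalues such that $\mathcal R\le Cn^{-(2\tau+1)/4}$ for one and $\mathcal R\ge cn^{-1/4}/\log^2n$ for the other.

The upper bound in part (a) uses only the condition on the median eigenvalue. After enlarging $K$, that condition always holds with $v=1$. Hence, among errors of bounded variance, independence is least favourable in order. Both bounds apply with $v=1$ to stationary lattice fields whose spectral density is bounded below, including those with long memory.

Part (a) also covers Matérn errors, with spectral density of order $(1+|\omega|)^{-2\nu-d}$ for fixed $\nu$ and $d$. Suppose that the sites lie in a cube of side $hn^{1/d}$ and are at least $h/K$ apart, where $h\le1$. Appendix A.5 shows that $v=h^{2\nu}$. On a fixed domain $h=n^{-1/d}$, so $\mathcal C(\Sigma)\asymp n\log n$, and consistent selection is possible among $n^{cn}$ candidates.

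## 5. Discussion

The slow rate (1) is not a necessary consequence of spatial dependence. Strong dependence creates nearly noiseless contrasts, which can lower the cost of selection. By corollary 1, part (c), the gain depends on how these contrasts are spread over the sites.

Several questions remain open. For general $\Sigma$ and fixed $q$, theorems 2 and 4 need not determine $\mathcal R$ when $m_*^{1/(2\tau+1)}\ll\log J\ll m_*$, and theorem 2 leaves a factor $\log n$. We have not studied selection of components that are weaker than the estimation error. Theorems 1 and 2 use exhaustive search, and theorems 2–4 assume covariates that are independent across sites. Finally, tuning uses $\tau$, $L$ and $q$, and the optimal weights use $\Sigma$. The upper bounds remain valid if the true covariance is only dominated by the working matrix $\Sigma$.

## Appendix A: Proofs of theorems

We use four published inequalities.

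(i) If $\mathbb Ee^{u'\xi}\le e^{\sigma^2|u|^2/2}$ for all $u$ and $M\succeq0$, then $\xi'M\xi\le\sigma^2\{2\,\mathrm{tr}(M)+3\|M\|x\}$ with probability at least $1-e^{-x}$ (Hsu *et al.*, 2012).

(ii) If $\zeta\sim\mathcal N(0,M)$ and $M\preceq\mathrm{diag}(p_iM_{ii})$, then $\mathbb E\prod_iF_i(\zeta_i)\le\prod_i\{\mathbb EF_i(\zeta_i)^{p_i}\}^{1/p_i}$ for measurable $F_i\ge0$ (Chen *et al.*, 2015, theorem 1).

(iii) If $\mathrm{KL}(P_j\|Q)\le\mathcal I$ for $j\le J$, every test between $P_1,\dots,P_J$ has average error at least $1-(\mathcal I+\log2)/\log J$ (Fano's inequality).

(iv) Let $Y\sim\mathcal N(\mathbb B\beta,\Sigma)$, where the coordinates of $\beta$ are independent with density $b^{-1}\cos^2\{\pi u/(2b)\}$ on $[-b,b]$. The Bayes squared error for $\beta$ is at least $\mathrm{tr}\{(\mathbb B'\Sigma^{-1}\mathbb B+\pi^2b^{-2}I)^{-1}\}$ (the van Trees inequality; Gill and Levit, 1995).

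Lemmas 1 and 2 serve theorems 1 and 2. Write $\Delta(g)=|(f-g)(X)|^2_{\Gamma^\circ}$.

**Lemma 1.** Let $\Gamma\preceq\Sigma^{-1}$ and $H\ge\log|\mathcal G_\delta|$. With probability at least $1-2e^{-H}$, every $g\in\mathcal G_\delta$ satisfies
$$\big|\mathrm{RSS}(g)-|\epsilon|^2_{\Gamma^\circ}-\Delta(g)\big|\le\Delta(g)/2+8H .$$

*Proof.* The left-hand side is $2|\epsilon'\Gamma^\circ(f-g)(X)|$. Given $X$, the inner product is centred Gaussian with variance at most $\Delta(g)$. A union bound shows that the left-hand side is at most $4\{H\Delta(g)\}^{1/2}$ for all $g$, with the stated probability. ∎

**Lemma 2.** Suppose that assumption 2 or 3 holds. Put $\eta=n^{-3\tau-3}$ and let $b\ge n^{-\tau-1}$. For each $j$, let $2u_j\in\mathcal F$ and $\|u_j\|_2\ge2b$, and put $V^{(j)}=(u_j(X_{ij}))_{i\le n}$. Suppose that some law $Q$ satisfies
$$\mathbb E\,\mathrm{KL}\{\mathcal N(V^{(j)},\Sigma+\eta^2I)\|Q\}\le\mathcal I\qquad(j\le J),$$
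and that $\log J\ge4(\mathcal I+1)$. Then every selection rule errs with probability at least $1/2$ in some model with one non-zero component, of norm at least $b$. Also $\mathcal R\ge b^2/4$.

*Proof.* Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_k\chi(y-k)^2=1$. With $M=n^3$ and independent standard normal $\xi_k$, put $e(y)=\eta\sum_{k=0}^M\xi_k\chi(My-k)$. Draw $j$ uniformly and set $f_j=u_j+e-\int e$ and $\mu=\int e$, with all other components zero.

The Hölder norm of $e$ is at most $Cn^{-3}\max|\xi_k|$, and $\|e\|_\infty\le C\eta\max|\xi_k|$. Hence $f_j\in\mathcal F$ and $\|f_j\|_2\ge b$ with probability $1-o(1)$.

With probability $1-O(1/n)$, the points $X_{1j},\dots,X_{nj}$ are more than $2/M$ apart. Given such $(j,X)$, the law of $Y$ is exactly $\mathcal N(V^{(j)},\Sigma+\eta^2I)$. By inequality (iii), every estimator of $j$ has Bayes error at least $3/4-o(1)$, which proves the first assertion. For the second, estimate $j$ by a maximizer of $\|\tilde f_k\|_2$. An error forces $\|\tilde f-f\|^2\ge b^2/2$. ∎

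Lemmas 3–5 serve theorem 3. They give a restricted eigenvalue bound in terms of $\mathrm{tr}(W)$, as Kasiviswanathan and Rudelson (2018) did for linear sub-Gaussian designs. The decoupling and chaining scheme is modelled on Krahmer *et al.* (2014). Let $\mathcal K$ be the set of $q$-sparse $g\in\mathcal V_m^J$ with $\sum_j\mathrm{pen}(g_j)^2\le1$. Put $\omega(\delta)=\min(\delta^{-1},\delta^{-2-1/(4\tau+1)})$.

**Lemma 3.** We have $\sup_{\mathcal K}\psi\le Cm^{\alpha/2}$. For every $\delta>0$, $\mathcal K$ contains a $\delta$-net for $\psi$ of log-cardinality at most $Cq\{\ell+m\,\omega(\delta)\}$.

*Proof.* First take $u\in\mathcal V_m$ with $\mathrm{pen}(u)\le1$. Let $z_l=(2^{l/2}\langle u,B_{lk}\rangle)_k$ and $\rho_l=m2^{-l}$. Then $|z_l|^2\le2^l$ and $\|z_l\|_\infty\le\rho_l^\tau$. Therefore
$$\|u\|_\infty\le C\sum_l\min(2^{l/2},\rho_l^\tau)\le Cm^{\alpha/2},$$
which gives the first assertion.

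Round $z_l$ towards zero on a grid of mesh $\delta_l=c\delta\rho_l^{-1/4}$. The total error in supremum norm is at most $\delta$. The integer vector obtained at level $l$ has $l_1$-norm at most $C2^l\min(\delta_l^{-1},\delta_l^{-2})$, and it vanishes unless $\delta_l\le\rho_l^\tau$.

There are at most $2^k\binom{p+k}{k}$ vectors in $\mathbb Z^p$ with $l_1$-norm at most $k$. The log-cardinality at level $l$ is thus at most
$$C2^l\min(\delta_l^{-1},\delta_l^{-2})\log(e\rho_l)\le Cm\rho_l^{-1/4}\min(\delta^{-1},\delta^{-2}).$$
Only levels with $\rho_l^{\tau+1/4}\ge c\delta$ contribute, so the sum is at most $Cm\,\omega(\delta)$.

For $g\in\mathcal K$, choose a set of $q$ indices containing its support, in at most $e^{q\ell}$ ways. On this set, the integers $k_j=\lceil q^{1/2}\mathrm{pen}(g_j)\rceil$ satisfy $\sum k_j^2\le4q$ and $\sum k_j\le2q$. They have at most $8^q$ possible values. The product of the preceding nets, scaled by $k_jq^{-1/2}$, approximates $g$ within $2\delta$. Moving the net points into $\mathcal K$ and rescaling $\delta$ completes the proof. ∎

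**Lemma 4.** Let $(a_i,b_i)$ be independent, centred and bounded pairs, with $\mathbb Ee^{ta_i}\le e^{t^2/2}$ for all $t$ and $a_i^2\le2q$. Let $0\preceq W\preceq I$ have trace $n_W>0$. Put
$$Z_b=|b|_W^2+\sum_iW_{ii}(b_i^2+\mathbb Eb_i^2),\qquad \theta(x)^2=x\min\{q,\log(e+n_W/x)\}.$$
With probability at least $1-5e^{-x}$,
$$|a'Wb-\mathbb Ea'Wb|\le C\theta(x)n_W^{-1/2}(n_W+Z_b).$$

*Proof.* Let $S$ be a uniformly random subset of sites, and let $b^S$ be $b$ with its entries in $S$ set to zero. The off-diagonal part of $a'Wb$ is $O=4\mathbb E_S\sum_{i\in S}a_i(Wb^S)_i$. For fixed $S$, conditioning on $b^S$ and using $W^2\preceq W$ gives
$$\mathbb E\exp\Big\{4t\sum_{i\in S}a_i(Wb^S)_i-8t^2|b^S|_W^2\Big\}\le1 .$$
Since $\mathbb E_S|b^S|_W^2\le Z_b/4$, Jensen's inequality yields $\mathbb E\exp(tO-2t^2Z_b)\le1$. Taking $t=\pm(x/n_W)^{1/2}$ bounds $|O|$ as required.

For the diagonal part, let $\xi_i=W_{ii}a_ib_i1\{|a_i|\le M\}$. For an independent copy $\xi_i^*$, symmetry gives $\mathbb E\exp\{t(\xi_i-\xi_i^*)-t^2(\xi_i-\xi_i^*)^2/2\}\le1$. By Jensen's inequality,
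$$\mathbb E\exp\{t(\xi_i-\mathbb E\xi_i)-t^2(\xi_i^2+\mathbb E\xi_i^2)\}\le1 .$$
Hence $|\sum(\xi_i-\mathbb E\xi_i)|\le M(x/n_W)^{1/2}(n_W+Z_b)$ with probability at least $1-2e^{-x}$.

Put $y_i=a_i^21\{|a_i|>M\}$ and $U=\sum W_{ii}(y_i+\mathbb Ey_i)$. By the Cauchy–Schwarz inequality, the remaining centred diagonal sum is at most $(UZ_b)^{1/2}$. If $M^2=2q$, then $U=0$.

Alternatively, take $M^2=8\log(e+n_W/x)$. From $\mathbb Ee^{a_i^2/4}\le\sqrt2$ we obtain $\mathbb Ee^{y_i/8}-1\le\sqrt2x/n_W$. Convexity gives $\mathbb E\exp(\sum W_{ii}y_i/8)\le e^{\sqrt2x}$, so $U\le Cx$ with probability at least $1-e^{-x}$. Using the smaller value of $M$ proves the lemma. ∎

**Lemma 5.** Suppose that assumption 3 holds, and write $\tilde u=u(X)-\mathbb Eu(X)$. For every $\kappa>0$ there is an $A$ with the following property. If $n_W\ge Aqp_m$ and $z\in\mathbb R^n$ is fixed, then, with probability at least $1-Ce^{-x}$,
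$$\sup_{u,v\in\mathcal K}|\tilde u'W\tilde v-\mathbb E\tilde u'W\tilde v|\le\kappa n_W,\qquad \sup_{u\in\mathcal K}|z'\tilde u|\le C|z|(qp_m)^{1/2}.$$

*Proof.* Let $\delta_s=2^{-s}Cm^{\alpha/2}$, and let $u_s$ approximate $u$ in the $\delta_s$-net of lemma 3, with $u_0=0$. Put $x_0=q\ell+x$ and $x_s=C\{x_0+s+qm\,\omega(\delta_s)\}$.

Each increment $u_s-u_{s-1}$ is $2q$-sparse and has $\psi\le3\delta_s$. Split it into two $q$-sparse parts and apply assumption 3, part (a). This shows that $(\tilde u_s-\tilde u_{s-1})/(C\delta_s)$ satisfies the conditions on $a$ in lemma 4.

Let $E$ be the larger of the first supremum and its analogue for $\mathrm{diag}(W)$. For either matrix, $Z_{\tilde v}\le3Kn_W+2E$ for all $v\in\mathcal K$. Expand
$$\tilde u'W\tilde v=\sum_{s\ge1}\{(\tilde u_s-\tilde u_{s-1})'W\tilde v_s+(\tilde v_s-\tilde v_{s-1})'W\tilde u_{s-1}\}.$$
Lemma 4 and a union bound over both matrices and all the nets give, with probability at least $1-Ce^{-x}$,
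$$E\le C(n_W+E)\,n_W^{-1/2}\sum_s\delta_s\theta(x_s).\tag{8}$$

The ratio $\theta(x)^2/x$ is non-increasing, so $\theta$ is subadditive and $\theta(kx)\le k^{1/2}\theta(x)$ for $k\ge1$. The sum of $\delta_s[\omega(\delta_s)\log\{e+1/\omega(\delta_s)\}]^{1/2}$ is bounded, because its terms decay geometrically on both sides of $\delta_s=1$. Thus
$$\sum_s\delta_s\theta(x_s)\le Cm^{\alpha/2}\theta(x_0)+C[qm\log\{e+n_W/(qm)\}]^{1/2}.$$
Put $y=n_W/(m^\alpha x_0)$, so that $y\ge A\min\{q,\log(em)\}$. Then
$$m^\alpha\theta(x_0)^2/n_W\le[\min\{q,\log(em)\}+\log(e+y)]/y .$$
Also $n_W/(qm)\ge A$. Hence $n_W^{-1/2}\sum_s\delta_s\theta(x_s)\le C\{\log(e+A)/A\}^{1/2}$. Since $E$ is finite, inequality (8) gives $E\le\kappa n_W$ for large $A$.

For the linear form, the same nets and sub-Gaussian tails give the bound $C|z|\sum_s\delta_sx_s^{1/2}\le C|z|(qp_m)^{1/2}$. ∎

### A.1. Proof of theorem 1

Replacing $n^{-1}$ in $\mathcal C(\Sigma)$ by another fixed negative power of $n$ changes it by at most a constant factor. Indeed, if $\sigma_i^2$ exceeds both powers, the two denominators differ by a factor of at most 2. Otherwise both logarithms are of order $\log n$.

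#### A.1.1. Part (a)

Let $g^*\in\mathcal G_\delta$ approximate $f$ componentwise, with support in $A_*$. Since $\|\Gamma\|\le n^{1/2}$, we have $\Delta(g^*)\le q^2n^{1/2}\le H$. On the event of lemma 1, $\mathrm{RSS}(g^*)$ is within $18H$ of the minimum, and every $g$ with this property has $\Delta(g)\le71H$. It suffices to show that, with probability tending to 1, $\Delta(g)>71H$ for all $g\in\mathcal G_\delta$ that omit some $j\in A_*$.

Fix $j\in A_*$. The function $f_j$ is $L$-Lipschitz, and its range is an interval of length at least $k_f$. The image of Lebesgue measure under $f_j$ therefore has an absolutely continuous part with density at least $1/L$ on that interval. This density exceeds $2/k_f$ on a set of length at most $k_f/2$. Remove that set and a null set carrying the singular part, and let $G_j$ be the preimage of the remainder. Then $G_j$ has measure at least $k_f/(2L)$, and the image of Lebesgue measure on $G_j$ has density at most $2/k_f$.

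For a constant $s\ge1$ chosen below, put $M=I+s\Gamma^\circ$ and $\mathcal L=\log\det M$. By interlacing and Jensen's inequality, for large $n$,
$$\mathcal L\ge\log\det(I+s\Gamma)-\log(1+sn^{1/2})\ge\max\Big[c\,\mathcal C(\Sigma),\ \frac n2\log\Big(1+\frac s{K+1}\Big)\Big].\tag{9}$$
Let $y_i$ be the logarithm of the conditional variance of coordinate $i$ of $\mathcal N(0,M)$ given the earlier coordinates. Then $0\le y_i\le\log(1+sn^{1/2})$ and $\sum y_i=\mathcal L$. Conditioning on fewer coordinates increases these variances, so $\log\det M_{SS}\ge\sum_{i\in S}y_i$ for every set $S$.

Let $S_j=\{i:X_{ij}\in G_j\}$ and $\pi_0=k_f/(2KL)$. By assumption 2, each site belongs to $S_j$ with conditional probability at least $\pi_0$ given the earlier values of covariate $j$. The martingale part of $\sum_{i\in S_j}y_i$ has variance at most $\sum y_i^2=o(\mathcal L^2)$. Hence the event
$$E_j=\Big\{\sum_{i\in S_j}y_i\ge\pi_0\mathcal L/2\Big\}$$
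has probability tending to 1. It does not depend on $g$.

Now let $g_j=0$. The joint density of the covariates entering $(f-g)(X)$ is at most $K^n$. On $\{S_j=S\}$, integrate first over $X_{ij}$, $i\in S$, and identify $\mathbb R^S$ with a coordinate subspace of $\mathbb R^n$. This gives
$$\mathbb E\big[1\{S_j=S\}e^{-s\Delta(g)/2}\big]\le K^n\Big(\frac2{k_f}\Big)^{|S|}\sup_z\int_{[-L,L]^S}e^{-s|v+z|^2_{\Gamma^\circ}/2}\,dv\le C^n(\det M_{SS})^{-1/2}.$$
The last step inserts $1\le e^{(nL^2-|v|^2)/2}$ and evaluates a Gaussian integral. Summing over $S$ gives
$$\mathbb E\big[1_{E_j}e^{-s\Delta(g)/2}\big]\le(2C)^ne^{-\pi_0\mathcal L/4},$$
where $C$ does not depend on $s$. By inequality (9), we can fix $s$ so that the right-hand side is at most $e^{-\pi_0\mathcal L/8}$.

By Markov's inequality and a union bound, the probability that $E_j$ holds and $\Delta(g)\le71H$ for some such $g$ is at most $\exp(H+36sH-\pi_0\mathcal L/8)$. This tends to 0 when $\log J\le c\,\mathcal C(\Sigma)$, because $H\le C(\log J+n^{1/2})$. Summing over $j\in A_*$ finishes the proof.

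#### A.1.2. Part (b)

Choose $u$ with $2u\in\mathcal F$ and $\|u\|_2\ge2k_f$. In lemma 2 take $u_j=u$ and $Q=\mathcal N\{0,\Sigma+(1+\eta^2)I\}$. For every $X$, the divergence is at most
$$\tfrac12\log\det\{I+(\Sigma+\eta^2I)^{-1}\}+\tfrac12nL^2\le C\,\mathcal C(\Sigma).$$
The lemma gives the result. ∎

### A.2. Proof of theorem 2

Let $D$ attain the maximum in equation (6), which exists by compactness. The sum $\sum l_i(D)=n-\mathrm{tr}\{\Sigma(\Sigma+D)^{-1}\}$ is strictly increasing in each $D_{ii}$. Increasing $D_{ii}$ does not increase $l_k(D)$ for $k\ne i$. Therefore
$$D_{ii}=r^2\quad\text{or}\quad l_i(D)=w\qquad\text{for every }i.\tag{10}$$
In particular, $D$ is invertible. This resembles the coherence-reducing reweighting of Cohen *et al.* (2015).

#### A.2.1. Part (a)

Put $\delta=m_*^{-\tau}$, $t=q\delta^2$, $\Gamma=(\Sigma+D+tI)^{-1}$ and $H=\log|\mathcal G_\delta|+m_*$. Then $H\le C(\log J+m_*)$. Let $\hat g$ minimize RSS over $\mathcal G_\delta$, and let $g^*$ approximate $f$ as before.

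We have $t\,\mathrm{tr}(\Gamma)\le N(t)=qm_*$ and $t\|\Gamma\|\le1$. Since $\Gamma^\circ\mathbf 1=0$, inequality (i) gives $\Delta(g^*)\le CH$ with probability at least $1-e^{-H}$. By lemma 1, $\Delta(\hat g)\le CH$ with probability at least $1-3e^{-H}$.

Put $\gamma_i=\Gamma^\circ_{ii}>0$ and $a_i=D_{ii}\gamma_i$, so that $a_i\le\min(w,r^2\gamma_i)$. The matrix $D^{1/2}(\Gamma-\Gamma^\circ)D^{1/2}$ has rank 1 and norm at most 1. Hence
$$\sum_ia_i\ge\mathrm{tr}(D\Gamma)-1=n-\mathrm{tr}(\Sigma\Gamma)-t\,\mathrm{tr}(\Gamma)-1\ge\Psi(w)-qm_*-1 .\tag{11}$$

Fix $g\in\mathcal G_\delta$ such that $h=f-g$ has $\|h\|\ge r$. Let $\Phi$ be the characteristic function of one coordinate of $h(X)$, and let $\zeta\sim\mathcal N(0,\Gamma^\circ)$. We combine a Fourier representation with a Brascamp–Lieb type inequality, an idea used for small ball probabilities by Rudelson and Vershynin (2015). Since $\Gamma^\circ\preceq D^{-1}=\mathrm{diag}(\gamma_i/a_i)$, inequality (ii) gives
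$$\mathbb Ee^{-\Delta(g)/2}\le\mathbb E\prod_i|\Phi(\zeta_i)|\le\prod_i\{\mathbb E|\Phi(\zeta_i)|^{1/a_i}\}^{a_i}.\tag{12}$$

Let $\xi$ be the difference of two independent coordinates of $h(X)$. The wavelet bounds give
$$\|h_j\|_\infty\le C\sum_l\min(2^{l/2}\|h\|,2^{-l\tau})\le C\|h\|^\alpha .$$
Thus $|\xi|\le C\|h\|^\alpha$, whereas $\mathbb E\xi^2\ge2\|h\|^2/K$ by assumption 3, part (b). As $r^{2-2\alpha}=w$,
$$\mu_i:=\mathbb E\min(1,\gamma_i\xi^2)\ge c\min(\gamma_i\|h\|^2,\|h\|^{2-2\alpha})\ge ca_i .$$

Write $F(y)=1-|\Phi(y)|^2=\mathbb E\{1-\cos(y\xi)\}$. Then $\mathbb EF(\zeta_i)=\mathbb E(1-e^{-\gamma_i\xi^2/2})\ge c\mu_i$. Minkowski's inequality gives $\{\mathbb EF(\zeta_i)^2\}^{1/2}\le2\mu_i$. By the Paley–Zygmund inequality, $F(\zeta_i)\ge ca_i$ with probability at least $c$. Consequently
$$\mathbb E|\Phi(\zeta_i)|^{1/a_i}\le\mathbb Ee^{-F(\zeta_i)/(2a_i)}\le e^{-c}.$$

Inequalities (11) and (12) now give $\mathbb P\{\Delta(g)\le CH\}\le e^{CH-c\Psi(w)}\le e^{-2H}$, if the constant in the hypothesis is large. A union bound shows that $\|\hat g-f\|<r$ with probability at least $1-4e^{-H}$. On this event, $\{j:\|\hat g_j\|_2\ge r\}=A_*$ under the signal condition.

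Finally, $N(r^2)\ge\Psi(w)\ge N(t)$ implies $r^2\ge t\ge ce^{-m_*}$. The loss is bounded, so $\mathcal R\le Cr^2$.

#### A.2.2. Part (b)

Fix two smooth orthonormal functions with zero integral and compact support in $(0,1)$. For each $j$, some unit norm linear combination $\varphi_j$ of them satisfies $\mathbb E\varphi_j(X_{1j}/w)=0$. Put $u_j=cw^\tau\varphi_j(\cdot/w)$, so that $\|u_j\|_2=cr$. For small $c$ we have $2u_j\in\mathcal F$, and the independent coordinates of $V=V^{(j)}$ satisfy
$$\mathbb EV_i=0,\qquad\mathbb EV_i^2\le r^2,\qquad|V_i|\le1,\qquad\mathbb P(V_i\ne0)\le Kw .$$

Let $S$ be a set of sites, with coordinate projection $P$. Let $Q$ be the law of $Z+\epsilon$, where $Z$ is independent of $\epsilon$ and has independent coordinates. Their laws are $\mathcal N(0,r^2+\eta^2)$ on $S$ and
$$Q_0=(1-n^{-1})\mathcal N(0,\eta^2)+n^{-1}\mathcal N(0,1+\eta^2)$$
off $S$. The law in lemma 2 is also that of $Z+\epsilon$, with $Z\sim\mathcal N(V,\eta^2I)$. Revealing $Z_{S^c}$ can only increase the divergence. With $M_0=\Sigma+\eta^2P$ and $M_1=M_0+r^2P$, the divergence is therefore at most
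$$\sum_{i\notin S}\mathrm{KL}\{\mathcal N(V_i,\eta^2)\|Q_0\}+\mathrm{KL}\{\mathcal N(PV,M_0)\|\mathcal N(0,M_1)\}.$$
Each summand is at most $2/n$ if $V_i=0$, and at most $C\log n$ otherwise. The last term equals
$$\tfrac12\{\log(\det M_1/\det M_0)-r^2\mathrm{tr}(PM_1^{-1})+V'PM_1^{-1}PV\}.$$
Taking expectations, we may use
$$\mathcal I=Cw|S^c|\log n+\tfrac12\log(\det M_1/\det M_0).$$

If $S$ contains all sites, then $\mathcal I\le\frac12\log\det(I+r^2\Sigma^{-1})$.

Alternatively, take $S=\{i:D_{ii}=r^2\}$. Property (10) gives $w|S^c|\le\Psi(w)$. The eigenvalues $\lambda_k$ of $r^2PM_0^{-1}P$ are at most $\eta^{-2}$. Hence
$$\log\frac{\det M_1}{\det M_0}=\sum_k\log(1+\lambda_k)\le C\log n\sum_k\frac{\lambda_k}{1+\lambda_k}=C\log n\ \mathrm{tr}(r^2PM_1^{-1}).$$
The last trace is at most $\sum_il_i(r^2P)$, which is at most $\Psi(w)$ because $r^2P\preceq D$. Thus $\mathcal I\le C\Psi(w)\log n$. Apply lemma 2 with the better choice of $S$. ∎

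### A.3. Proof of theorem 3

Let $f^m$ be the componentwise projection of $f$ on $\mathcal V_m$, and put $e=f-f^m$. Then $\|e\|^2\le\psi(e)^2\le Cqm^{-2\tau}$. Since $W\mathbf 1=0$ and $x\le n_W$, inequality (i) gives $|e(X)|_W^2\le Cn_Wq\lambda^2$ with probability at least $1-e^{-x}$.

Apply lemma 5 conditionally on $\epsilon$, with $\kappa=1/(128K)$ and $z=W\epsilon$. In case (a), for large $A$, it gives
$$\sup_{u\in\mathcal K}|\epsilon'Wu(X)|\le n_Wq^{1/2}\lambda/2 .\tag{13}$$
In case (b), condition on $X$. For each set of $q$ covariates, the corresponding vectors $W^{1/2}u(X)$ span a space of dimension at most $Cqm$. The covariance of $W^{1/2}\epsilon$ is at most $tI$. By inequality (i), its projections on all these spaces have squared norm at most $Ct(qm+q\ell+x)$, with probability at least $1-e^{-x}$. Lemma 5 gives $|u(X)|_W^2\le(K+1)n_W$ on $\mathcal K$, so inequality (13) holds again.

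Put $h=\hat f-f^m$ and $P(h)=\sum_j\mathrm{pen}(h_j)$. Sort the components by decreasing penalty and divide them into blocks of $q$. In each block after the first, the Euclidean norm of the penalties is at most $q^{-1/2}$ times their sum in the preceding block. Therefore
$$h\in\Lambda\,\mathrm{conv}(\mathcal K),\qquad\Lambda=\|h\|+2L_1q^{1/2}m^{-\tau}+q^{-1/2}P(h).\tag{14}$$
The triangle inequality on $A_*$ gives
$$P(f^m)-P(\hat f)\le2q^{1/2}\|h\|+2L_1qm^{-\tau}-P(h).$$
Compare criterion (4) at $\hat f$ and $f^m$. Using results (13) and (14) and the bound $h(X)'We(X)\le|h(X)|_W^2/4+|e(X)|_W^2$, we obtain
$$\frac{|h(X)|_W^2}{4n_W}+\frac\lambda2P(h)\le\frac52q^{1/2}\lambda\|h\|+C_1q\lambda^2 .\tag{15}$$

Suppose that $\|h\|\ge2\max(C_1,L_1)q^{1/2}\lambda$, since otherwise the result follows. The right-hand side of inequality (15) is then at most $3q^{1/2}\lambda\|h\|$. Hence $P(h)\le6q^{1/2}\|h\|$ and $\Lambda\le8\|h\|$. Assumption 3, part (b), lemma 5 and bilinearity yield
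$$|h(X)|_W^2/n_W\ge\|h\|^2/K-\kappa\Lambda^2\ge\|h\|^2/(2K).$$
Inequality (15) now gives $\|h\|\le24Kq^{1/2}\lambda$. Adding $\|e\|$ proves bound (7). ∎

### A.4. Proof of theorem 4

Put $t=qm_*^{-2\tau}$.

#### A.4.1. Part (a)

Take a smooth $\varphi$ with compact support in $(0,1)$, zero integral and unit norm. Put $M=\lceil4m_*\rceil+2$, $p=qM$ and $b=cM^{-\tau-1/2}$. For $j\le q$ let
$$f_j(y)=\sum_{k=1}^M\beta_{jk}M^{1/2}\varphi(My-k+1),$$
and set $\mu$ and the other components to zero. These functions belong to $\mathcal F$ when $|\beta_{jk}|\le b$. Write $f(X)=\mathbb B\beta$ and $\tilde{\mathbb B}=\mathbb B-\mathbb E\mathbb B$. The matrix $\mathbb E\mathbb B$ has rank at most 1.

Split $\Sigma^{-1}=\Omega_1+\Omega_2$ according to whether $\sigma_i^2\le t$ or $\sigma_i^2>t$. By equation (5), $\mathrm{rank}(\Omega_1)\le2qm_*$ and $\mathrm{tr}(\Omega_2)\le2m_*^{2\tau+1}$. The common null space of $\Omega_1\mathbb B$ and $\mathbb E\mathbb B$ thus has dimension at least $p/2$. Let $e_k$ be an orthonormal basis of it. For $F=\mathbb B'\Sigma^{-1}\mathbb B+\pi^2b^{-2}I$,
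$$\mathrm{tr}(F^{-1})\ge\sum_k\frac1{e_k'Fe_k}\ge\frac{p^2/4}{\mathrm{tr}(\tilde{\mathbb B}'\Omega_2\tilde{\mathbb B})+p\pi^2b^{-2}} .$$
The trace in the denominator has expectation at most $Kp\,\mathrm{tr}(\Omega_2)$. Inequality (iv), applied given $X$, and Jensen's inequality give $\mathcal R\ge cpM^{-2\tau-1}\ge cqm_*^{-2\tau}$.

#### A.4.2. Part (b)

For bounded $m_*$, the projection alone gives the bound. Otherwise take $W=\{t(\Sigma+tI)^{-1}\}^\circ$. Then $W\preceq t\Sigma^{-1}$ and $n_W\ge qm_*-1$.

Let $x=1+2\tau\log m_*$, and let $m$ be the largest power of 2 below $c_1m_*$. The hypothesis gives $p_m\le Cc_1^\alpha m_*$, so $n_W\ge Aqp_m$ for small $c_1$. Theorem 3, part (b), applies with $\lambda=Cm_*^{-\tau}$. The exceptional event has probability at most $Cm_*^{-2\tau}$, and on it the projected estimator has loss at most $4qL^2$. ∎

### A.5. Proof of corollary 1

*Part (a).* Let $W$ project on the part of the span of the first $\lceil n/2\rceil$ eigenvectors that is orthogonal to $\mathbf 1$. Then $n_W\ge n/2-1$ and $W\preceq Kv\Sigma^{-1}$. Write $\bar\rho=\rho+\{\log(J)/n\}^{2\tau+1}$. The upper bound is trivial unless $\bar\rho$ is small.

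Take $m\asymp c_1\bar\rho^{-1/(2\tau)}$ and $x=1+2\tau\log m$. Then $p_m\le C(m+m^\alpha\log J)\le Cc_1^\alpha n$ and $v(m+\ell+x)/n\le C\bar\rho$. Theorem 3, part (b), followed by projection, gives the upper bound.

For the lower bound, $N(t)\le n\min(1,Kt/v)$ and theorem 4, part (a), give the first two terms of $\rho$. The other terms follow from theorem 2, part (b), because $\log\det(I+r^2\Sigma^{-1})\le Knr^2/v$ and $\Psi(w)\le nw$. If $J$ is bounded, or if the required $w$ is below $1/n$, the term in question is dominated by the first two.

*Part (b).* Here $\sigma_i^2=2\sin^2\{i\pi/(2n+2)\}\asymp(i/n)^2$. The eigenvectors form the discrete sine basis, whose squared entries are at most $2/n$. For any covariance with these eigenvectors, $l_i(tI)\le2N(t)/n$. Optimizing over $t\le r^2$ gives
$$\Psi(w)\ge\min\{nw/2,N(r^2)\}.\tag{16}$$
Comparison with integrals shows that $N(r^2)\asymp nr$ for $1/n\le r\le1$ and that $\log\det(I+r^2\Sigma^{-1})\le Cnr$. Thus $m_*\asymp n^{1/(\tau+1)}$.

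Since $w\ge r$, theorem 2, part (a), applies with $r=C(\log J+m_*)/n$; the bound is trivial if this exceeds 1. The lower bound follows from theorem 4, part (a), and, for large $J$, from theorem 2, part (b), with $r=c\log(J)/n$.

*Part (c).* Let $k=\lceil n^{3/4}\rceil$ eigenvalues equal $v=n^{-(2\tau+1)/4}$, and let the others equal 1. Then $m_*\le(k/v+n)^{1/(2\tau+1)}\le Cn^{1/2}$.

With the sine eigenvectors, inequality (16) gives $\Psi(n^{-1/4})\ge n^{3/4}/2$. Hence $\mathcal R\le Cv$ by theorem 2, part (a). With the coordinate eigenvectors, $\Psi(w)\le kw+nr^2$. Theorem 2, part (b), then applies with $r^2=cn^{-1/4}/\log^2n$. ∎

*Matérn errors.* The lower eigenvalue bound uses a classical Fourier comparison (Wendland, 2005, chapter 12). Choose a smooth even $\chi$ supported in $\{|y|<1/K\}$ with $\chi(0)=1$. The matrix with entries $\chi\{(\mathbf s_i-\mathbf s_k)/h\}$ is the identity. Also $h^d|\hat\chi(h\omega)|\le Ch^{-2\nu}(1+|\omega|)^{-2\nu-d}$. Fourier inversion therefore gives $I\preceq Ch^{-2\nu}\Sigma$.

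For the median eigenvalue, fix an integer $p>\nu$. Partition the cube into cells of diameter at most $Ch$, few enough that the piecewise polynomials of degree below $p$ have dimension at most $n/4$. Let $P$ project on the orthogonal complement of their values at the sites, so that $\mathrm{rank}(P)\ge3n/4$. By Taylor's formula, the vector $e_\omega=(e^{\mathrm i\omega'\mathbf s_k})_k$ satisfies $|Pe_\omega|^2\le Cn\min\{1,(h|\omega|)^{2p}\}$. Integrating against the spectral density gives $\mathrm{tr}(P\Sigma)\le Cnh^{2\nu}$. This trace bounds the sum of the $\lceil3n/4\rceil$ smallest eigenvalues, so $\sigma^2_{\lceil n/2\rceil}\le Ch^{2\nu}$. ∎
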